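# The Query Cost of Parallelizing Adaptive Quantum Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on an unknown quantum channel may feed the output of one query into the next, or it may make all of its queries at once. For unitary tomography, these two architectures are now known to be equally efficient. We determine how far apart they can be over all tasks. Consider sequential protocols that start from a fixed state and make $t$ queries to a channel with $d$-dimensional input. We prove that reproducing their output to trace distance $1/10$ takes $\Theta\big(d^2/(d^{1/(t-1)}-1)\big)$ parallel queries in the worst case, uniformly in $t,d\ge2$. The upper bound does not depend on the output dimension or the Kraus rank. The lower bound holds for classical sampling tasks on unitary channels. For $t\ge\log d$ the cost is $\Theta(td^2/\log d)$, which is asymptotically less than the cost of learning a unitary to precision $1/t$. We also treat intermediate circuit shapes. For general channels, large $d$ and $t\ge Ck\log d$, a simulation in $k$ rounds still needs $\Omega\big(td^2/(k\log^2d)\big)$ queries in the worst case.

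## 1 Introduction

A *sequential* protocol may perform arbitrary operations between its queries to an unknown channel. A *parallel* protocol prepares one entangled probe, makes all of its queries simultaneously, and then processes the result. Parallel protocols need access to the device for only one time step, so it is natural to ask how many extra queries this restriction costs.

For unitary tomography in diamond distance, it costs only a constant factor. The sequential complexity is $\Theta(d^2/\epsilon)$ [3]. Scully and Zhou [1] matched it in parallel up to a factor $\log d$, and He, Li and Yang [2] matched it up to a constant. Scully and Zhou ask which other tasks can be made parallel at no cost, and what happens for circuit shapes between the two extremes. Adaptivity is known to help in multiparameter metrology [4], channel discrimination [5] and Boolean query problems [6]. These examples do not tell us how much it can help.

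Two general ways of removing adaptivity are known. A unitary can be learned to precision $O(1/t)$ and replaced by its estimate, which turns $t$ sequential queries into $O(td^2)$ parallel ones [2]. For a general channel, each query can be replaced by port-based teleportation [7], which gives $O(t^2d^2)$ queries [8]. The optimal teleportation fidelity [9] improves this to $O(t^{3/2}d^2)$. In this work we find the optimal cost, and it is smaller than all of these.

**Definition 1 (Parallelization cost).** A *$k$-round protocol* starts from a fixed state. In round $i$ it applies a known channel and then $\mathcal E^{\otimes w_i}\otimes\mathrm{id}$, where $\mathcal E$ is the unknown channel and the widths $w_i$ are fixed. A last known channel produces a finite-dimensional output. The protocol makes $\sum_iw_i$ queries. It is *parallel* if $k=1$, and *sequential* if every $w_i=1$.

Let $P_k(t,d)$ be the least $m$ with the following property. For every finite-dimensional space $B$ and every sequential $t$-query protocol, some $k$-round protocol with at most $m$ queries has the same output, up to trace distance $1/10$, for every channel $\mathcal E$ from $\mathbb C^d$ to $B$. Define $P_k^{\mathrm U}(t,d)$ in the same way with $\mathcal E$ restricted to unitary channels on $\mathbb C^d$.

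Only queries are counted, and inverse queries are not available. Clearly $P_k^{\mathrm U}\le P_k\le P_1$.

**Theorem 1 (Optimal parallelization).** For all $t,d\ge2$, with absolute implied constants,
$$P_1(t,d),\ P_1^{\mathrm U}(t,d)\ =\ \Theta\!\left(\frac{d^2}{d^{1/(t-1)}-1}\right).$$
This is $\Theta(d^{2-1/(t-1)})$ for $t\le\log d$ and $\Theta(td^2/\log d)$ for $t\ge\log d$.

The upper bound holds for any fixed error in place of $1/10$. Hence every learning, testing or estimation task on channels can be made parallel with overhead $O(d^2/\log d)$, at an arbitrarily small constant loss in success probability.

One might hope that a few rounds of feedback remove most of this overhead. In the worst case they do not.

**Theorem 2 (Intermediate circuit shapes).** There are constants $c,C>0$ such that for all $d\ge C$, $k\ge1$ and $t\ge Ck\log d$,
$$c\,\frac{td^2}{k\log^2d}\ \le\ P_k(t,d)\ \le\ C\,\frac{td^2}{\log d}.$$

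In this range, the overhead remains $d^{2-o(1)}$ for every $k=d^{o(1)}$. The hard channels in Theorem 2 are not unitary and have a large output space.

Our protocol builds on several earlier ideas. Its probe belongs to the covariant family used for tomography in [1, 2, 13]. Its retrieval step is a form of probabilistic port-based retrieval [7, 10]. Reusing the resource state was proposed in [11], and using several copies of the input was studied in [12]. That parallel protocols gain nothing from access to the environment was shown for channel estimation in [15]. The main new step is to make the *whole chain* of retrievals deterministic at once. We show that this is possible as soon as the chain succeeds with probability of order $1/d$.

## 2 Preliminaries

**Notation.** Logarithms are natural, and trace distance is half the trace norm. We write $\tau$ for the normalized trace, so $\tau(I)=1$. Let $|\Omega\rangle=\sum_{a=1}^d|aa\rangle$, $\Omega=|\Omega\rangle\langle\Omega|$ and $|X\rangle\!\rangle=(X\otimes I)|\Omega\rangle$. The rising factorial is $(a)_j=a(a+1)\cdots(a+j-1)$. Identity tensor factors are suppressed.

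The following identity is used both in the protocol and in the proof of Theorem 2. Take registers $0,1,\dots,n$, each equal to $\mathbb C^d$. Let $\mathcal I=\bigoplus_{i=1}^n\mathcal I_i$, where $\mathcal I_i$ is the tensor product of the registers in $\{1,\dots,n\}\setminus\{i\}$. The group $S_n$ acts on $\mathcal I$ by relabeling registers. In particular, $(ij)$ maps $\mathcal I_j$ to $\mathcal I_i$ by moving the content of register $i$ to register $j$. Define
$$Lx=\sum_i|\Omega\rangle_{0i}\otimes x_i,\qquad (Jx)_i=\sum_{j\ne i}(ij)x_j,\qquad T=\sum_i\Omega_{0i}.$$

**Lemma 3 (Port identity).** The map $L$ commutes with $S_n$, and $LL^\dagger=T$, $L^\dagger L=d+J$ and $\|T\|\le d+n-1$.

*Proof.* The contraction $\langle\Omega|_{0i}|\Omega\rangle_{0j}$ equals $d$ if $i=j$, and equals the move $(ij)$ otherwise. Each block row and block column of $J$ contains $n-1$ unitaries, so $\|J\|\le n-1$. ∎

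We use two standard facts from random matrix theory.

**Fact 1 ([19, Chapter 5]).** If $F:\mathrm U(N)\to\mathbb C$ is $\Lambda$-Lipschitz in Hilbert–Schmidt norm, its variance under the Haar measure is $O(\Lambda^2/N)$.

**Fact 2 ([20, Chapter 2]).** Let $G$ be a $d\times d$ GUE matrix with $\mathbb E\,\tau(G^2)=1$. Then $\Pr(\|G\|>3)\le e^{-\Omega(d)}$, and $\tau(G^2)\to1$ in probability.

## 3 Results

### 3.1 The simulation protocol

We describe the simulation for any number of rounds $k<t$. Put $s=t-k$. Let $V:\mathbb C^d\to\mathbb C^D=B\otimes E$ be a Stinespring isometry of $\mathcal E$. Purify the given sequential protocol, and let $y$ be its state just after query $k$. Its final state is $x=\mathsf T(V)y$, where
$$\mathsf T(X)=G_sXG_{s-1}\cdots G_1XG_0 .$$
The $G_j$ are known isometries that do not touch any environment register.

**Definition 2 (Program state).** A *port* is a copy of $\mathbb C^D\otimes\mathbb C^d$, and its second factor is its *reference*. Let $\mathcal F_n$ be the symmetric subspace of $n$ ports, and let $\mathcal F=\bigoplus_{n\ge0}\mathcal F_n$. Put $\nu=2d+2$, and let
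$$C_n=\sum_{\pi\in S_n}\nu^{\mathrm{cycles}(\pi)}\pi$$
act on the references. For a $D\times d$ matrix $X$ with $\|X\|<1$, define
$$\Psi_X=\bigoplus_n(C_n/n!)^{1/2}\,|X\rangle\!\rangle^{\otimes n}.$$
For a parameter $r\in(0,1)$, the *program state* is $\psi=(1-r^2)^{\nu d/2}\Psi_{rV}$.

On the Schur–Weyl sector $\lambda$, the central element $C_n$ equals $\prod_{(i,j)\in\lambda}(\nu+j-i)$. This is positive because $\lambda$ has at most $d$ rows. Summing over cycle types gives
$$\langle\Psi_Y,\Psi_X\rangle=\exp\Big(\nu\sum_{j\ge1}\frac{\operatorname{tr}[(Y^\dagger X)^j]}{j}\Big)=\det(I-Y^\dagger X)^{-\nu}.\tag{1}$$
This is the reproducing kernel of a weighted space on the matrix ball, studied in [14].

By (1), $\psi$ is a unit vector. The squared norms of its components $\psi_n\in\mathcal F_n$ form a negative binomial distribution, independent of $V$, with mean
$$\mu=\frac{\nu d}{r^{-2}-1}.\tag{2}$$
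Moreover, $\psi_n$ is obtained by $n$ parallel queries on a known probe proportional to $C_n^{1/2}|\Omega\rangle^{\otimes n}$.

**Definition 3 (Retrieval operator).** Define $A:\mathbb C^d\otimes\mathcal F_n\to\mathbb C^D\otimes\mathcal F_{n-1}$ by
$$A=\sqrt n\;C_{n-1}^{1/2}\,\langle\Omega|_{0n}\,C_n^{-1/2},$$
and by $A=0$ for $n=0$. Here $\langle\Omega|_{0n}$ contracts the input with the last reference, and the output is the $\mathbb C^D$ factor of the last port.

By construction, $A(u\otimes\Psi_X)=Xu\otimes\Psi_X$. We write $\mathsf T(A)$ for the circuit $\mathsf T$ with each $X$ replaced by $A$, all acting on the same program register. The next lemma, proved in Appendix A, shows that $\mathsf T(A)$ is a contraction.

**Lemma 4 (Retrieval norms).** On $\mathbb C^d\otimes\mathcal F_n$,
$$\|A\|^2\le\frac{d+n-1}{\nu+n-1}.$$
For $\xi\in\mathcal F_n$ and $\beta\in\mathbb C^d\otimes\mathcal K$, where $\mathcal K$ is any auxiliary space,
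$$\|A(\beta\otimes\xi)\|^2\le\frac n{\nu-d}\|\beta\|^2\|\xi\|^2.$$

Applying $\mathsf T(A)$ to $y\otimes\psi$ gives $r^s\,x\otimes\psi$. So the chain of retrievals produces the right state, but only with probability $r^{2s}$. We remove this postselection by a polar decomposition.

**Definition 4 (The protocol).** Sample $n$ with probability $\|\psi_n\|^2$, and prepare the normalized state $\psi_n$ in the first round. Alongside it, prepare $d$ copies of $y$ in $k$ rounds.

The formula for $A$ makes sense on the full tensor product of the ports, and it does not act on environments. Hence $K_n=r^{-s}\mathsf T(A)$, applied to the first copy of $y$ and the $n$ ports, is a known operator on the accessible registers. Let $\Sigma=S_d\times S_n$ permute the copies of $y$ and the ports. For $\pi\in\Sigma$, let $\pi_{\rm acc}$ permute only their accessible parts. Take the polar decomposition
$$\widetilde K_n=|\Sigma|^{-1/2}\sum_{\pi\in\Sigma}|\pi\rangle\otimes K_n\pi_{\rm acc}=\mathcal W_nO_n^{1/2},\qquad O_n=\widetilde K_n^\dagger\widetilde K_n,$$
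enlarging a discarded register so that $\mathcal W_n$ is an isometry. Apply $\mathcal W_n$ and return the output register.

We write $K,\widetilde K,\mathcal W,O$ for the direct sums over $n$, and put $\Xi=y^{\otimes d}\otimes\psi$.

### 3.2 Proof of Theorem 1

The two technical steps are the following propositions, proved in Appendices A and B.

**Proposition 5 (Variance bound).** $\|(O-I)\Xi\|^2\le5(r^{-2s}-1)/d$.

**Proposition 6 (One-round lower bound).** For all sufficiently large $d$,
$$P_1^{\mathrm U}(t,d)=\begin{cases}\Omega(d^{2-1/(t-1)}),&2\le t\le10\log d,\\ \Omega(td^2/\log d),&t>10\log d.\end{cases}$$
The hard protocols have classical outputs.

*Proof of Theorem 1.* We first claim that $\widetilde K\Xi$ has exactly the desired marginal on the output register. Since $\Xi$ is permutation invariant, applying $\pi_{\rm acc}$ to it is the same as applying the inverse permutation to its environments. That permutation commutes with $K_n$ and does not affect the output. So the marginal equals that of $K\Xi=x\otimes y^{\otimes(d-1)}\otimes\psi$, as claimed.

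The protocol outputs the marginal of $\mathcal W\Xi$. Since $|1-\sqrt a|\le|1-a|$ for $a\ge0$,
$$\|\mathcal W\Xi-\widetilde K\Xi\|=\|(I-O^{1/2})\Xi\|\le\|(I-O)\Xi\|.$$
Fix $\epsilon\in(0,1)$ and choose $r^{-2s}=1+\epsilon^2d/20$. By Proposition 5, the error is at most $\epsilon/2$. Concavity of $a\mapsto(1+a)^{1/s}-1$ gives
$$r^{-2}-1\ge\frac{\epsilon^2}{20}(d^{1/s}-1).$$
Abort if $n>2\mu/\epsilon$, and otherwise pad with dummy queries. By Markov's inequality and (2), we obtain error at most $\epsilon$ in $k$ rounds with at most
$$kd+\frac{120\,d^2}{\epsilon^3\,(d^{1/(t-k)}-1)}\tag{3}$$
queries. For $k=1$ the second term dominates, which proves the upper bound.

For large $d$, the lower bound is Proposition 6. For bounded $d$ it suffices to show $\Omega(t)$. The unitaries $I$ and $\operatorname{diag}(e^{i\pi/t},1,\dots,1)$ are perfectly distinguished by $t$ sequential queries. After $m$ parallel queries, the corresponding states have trace distance at most $m\pi/t$. A simulation needs this to be at least $4/5$. ∎

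### 3.3 Proof outline for Theorem 2

The upper bound follows from Theorem 1, because $d^{1/(t-1)}-1\ge(\log d)/t$. The lower bound is proved in Appendix C, in three steps.

1. We build a channel that usually returns its input and occasionally performs a secret measurement on it. It also emits single copies of random quantum puzzles. A sequential protocol solves a puzzle by resubmitting each of its qudits until it is measured.
2. We show that a wide round has little chance of getting a given unknown qudit measured, however that qudit is encoded across the queries.
3. We multiply these bounds over the $\Theta(\log d)$ qudits of a puzzle, and take a union bound over the puzzles.

## 4 Discussion

Theorem 1 determines, up to a constant factor, the largest possible cost of making a protocol parallel. At fixed input dimension and constant confidence, adaptivity cannot improve the dependence of any estimation task on its precision. It can improve the dependence on dimension by at most $O(d^2/\log d)$, and some unitary sampling tasks attain this factor. Noise and large output spaces do not make the one-round worst case any worse.

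Several questions remain. The bounds in Theorem 2 differ by a factor $k\log d$, and we do not know the true dependence on $k$. We have not proved the multi-round lower bound for unitary channels. Our hard instances are sampling and search tasks, and we do not treat decision problems. Finally, we give no efficient circuit for $\mathcal W_n$, and our simulation does not cover protocols that receive a single unknown quantum state as an additional input.

## Appendix A: Proof of Proposition 5

### A.1 Preliminaries for the variance bound

*Proof of Lemma 4.* Let $C^{(i)}$ be the operator $C_{n-1}$ on the references other than $i$. Put $\mathcal C=\bigoplus_iC^{(i)}$ on $\mathcal I$, and
$$S=L\mathcal CL^\dagger=\sum_iC^{(i)}\Omega_{0i}.$$
By permutation symmetry, $A^\dagger A=C_n^{-1/2}SC_n^{-1/2}$ on $\mathbb C^d\otimes\mathcal F_n$.

A permutation either fixes $j$, or is uniquely $(ij)$ times a permutation fixing $j$. Counting cycles gives $C_n=\big(\nu+\sum_{i\ne j}(ij)\big)C^{(j)}$. Hence $C_n=(\nu+J)\mathcal C$ on $\mathcal I$. By Lemma 3,
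$$(\nu-d+T)S=L(\nu-d+L^\dagger L)\mathcal CL^\dagger=LC_nL^\dagger=C_nT.$$
Since $C_n$ commutes with $T$,
$$A^\dagger A=\frac{T}{\nu-d+T}.$$
The first bound follows from $\|T\|\le d+n-1$. The second follows from $A^\dagger A\le T/(\nu-d)$, because each $\Omega_{0i}$ has expectation at most $1$ when register $0$ is uncorrelated with the ports. ∎

We also use transfer functions, a standard tool of operator theory [16]. Call a function on the open unit ball of $D\times d$ matrices a *transfer function* if it has the form
$$F(Z)=\delta+\gamma\mathbf Z(I-\alpha\mathbf Z)^{-1}\beta,\qquad \mathbf Z=Z\otimes I_{\mathcal K},\qquad\left\|\begin{pmatrix}\delta&\gamma\\\beta&\alpha\end{pmatrix}\right\|\le1.$$
This class contains the constant contractions and is closed under tensoring with identities. It is also closed under products, since the block matrix of $F_2F_1$ is
$$\begin{pmatrix}\delta_2&0&\gamma_2\\0&I&0\\\beta_2&0&\alpha_2\end{pmatrix}\begin{pmatrix}\delta_1&\gamma_1&0\\\beta_1&\alpha_1&0\\0&0&I\end{pmatrix}.$$

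### A.2 Proof of the variance bound

We reduce to a vector in $\mathcal F$, move the program state to the vacuum, and bound the components of the resulting vector one degree at a time.

**Step 1: Reduction to the program register.** Decompose
$$r^{-2s}\mathsf T(A)^\dagger\mathsf T(A)(y\otimes\psi)=r^{-s}\mathsf T(A)^\dagger(x\otimes\psi)=y\otimes\chi+\omega,\qquad\omega\in y^\perp\otimes\mathcal F.$$
Here the adjoint is taken on $\mathcal F$. With $h(X)=\langle x,\mathsf T(X)y\rangle$, we have
$$\langle\chi,\Psi_X\rangle=r^{-s}h(X)\langle\psi,\Psi_X\rangle.\tag{4}$$
In particular, $\langle\chi,\psi\rangle=1$. Since $\mathsf T(A)$ is a contraction, $\|\omega\|^2\le r^{-2s}-1$.

The operator $K_n^\dagger K_n$ acts trivially on environments. We may therefore replace $\pi_{\rm acc}$ by the full permutation $\pi$ in $O_n$. It follows that $O\Xi$ is the symmetrization of $K^\dagger K\Xi$. Symmetrizing the ports projects onto $\mathcal F$. Symmetrizing the copies of $y$ then gives
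$$O\Xi=y^{\otimes d}\otimes\chi+\frac1d\sum_{i=1}^d\omega^{(i)},$$
where $\omega^{(i)}$ has its $y^\perp$ factor in position $i$ and $y$ in the other positions. These $d+1$ terms are orthogonal, so
$$\|(O-I)\Xi\|^2\le\|\chi-\psi\|^2+\frac{r^{-2s}-1}{d}.\tag{5}$$

**Step 2: Moving to the vacuum.** Put $Y=rV$, $D_1=(I-YY^\dagger)^{1/2}$ and $D_2=(I-Y^\dagger Y)^{1/2}$. Define
$$R(Z)=(I+Y^\dagger Z)^{-1}D_2,\qquad\varphi(Z)=Y+D_1ZR(Z).$$
Then $\varphi$ is a transfer function with the unitary block matrix
$$\begin{pmatrix}Y&D_1\\D_2&-Y^\dagger\end{pmatrix}.$$
This matrix maps $(u,ZR(Z)u)$ to $(\varphi(Z)u,R(Z)u)$. Comparing inner products gives
$$I-\varphi(Z')^\dagger\varphi(Z)=R(Z')^\dagger(I-Z'^\dagger Z)R(Z).$$
So $\varphi$ maps the open ball into itself. By (1), the rule
$$\Gamma\Psi_Z=\det R(Z)^\nu\,\Psi_{\varphi(Z)}$$
preserves inner products.

The vectors $\Psi_X$, for $X$ in any open set, span a dense subspace of $\mathcal F$. Indeed, if the holomorphic function $\langle\xi,\Psi_X\rangle$ vanishes on an open set, then all its homogeneous parts vanish, and so $\xi=0$. The derivative of $\varphi$ at $0$ is invertible, so the image of $\varphi$ contains an open set. Thus $\Gamma$ extends to a unitary on $\mathcal F$, and $\Gamma\Psi_0=\psi$.

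Let $\zeta=r^s\Gamma^\dagger\chi$. By (4),
$$\langle\zeta,\Psi_Z\rangle=h(\varphi(Z))\,\langle\Gamma\Psi_0,\Gamma\Psi_Z\rangle=h(\varphi(Z)).$$
Therefore $\zeta_0=r^s\Psi_0$, and $\|\chi-\psi\|^2=r^{-2s}\sum_{n\ge1}\|\zeta_n\|^2$.

**Step 3: Bounding each degree.** By the closure properties above, $h\circ\varphi$ is a scalar transfer function, with $\delta=h(rV)=r^s$. Hence $\|\beta\|^2,\|\gamma\|^2\le1-r^{2s}$. Its homogeneous part of degree $n\ge1$ is $\gamma\mathbf Z(\alpha\mathbf Z)^{n-1}\beta$. It follows that
$$\langle\zeta_n,\xi\rangle=\gamma A(\alpha A)^{n-1}(\beta\otimes\xi)\qquad(\xi\in\mathcal F_n),$$
because the two sides agree on the degree-$n$ component of every $\Psi_Z$.

The first $A$ to act sees a product vector, so the second bound of Lemma 4 applies to it. Using the first bound for the other factors,
$$\|\zeta_n\|^2\le(1-r^{2s})^2\,\frac n{\nu-d}\,\frac{(d)_{n-1}}{(\nu)_{n-1}}.$$
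By Gauss's formula for ${}_2F_1(2,d;\nu;1)$,
$$\sum_{n\ge1}n\frac{(d)_{n-1}}{(\nu)_{n-1}}=\frac{(\nu-1)(\nu-2)}{(\nu-d-1)(\nu-d-2)}=\frac{2(2d+1)}{d+1}<4.$$
Thus $\|\chi-\psi\|^2\le4(r^{-2s}-1)/d$. Together with (5), this proves the proposition. ∎

## Appendix B: Proof of Proposition 6

### B.1 Preliminaries for the one-round bound

The first lemma bounds every measurement in terms of the error distribution of covariant tomography. Its proof uses the weighted Cauchy–Schwarz inequality familiar from privacy amplification [17].

**Lemma 7 (Comparison with tomography).** Let $\Phi_U=\pi(U)\Phi$ be the orbit of a unit vector in a finite-dimensional unitary representation of a compact group. Let $U$ be Haar random, $\rho=\mathbb E|\Phi_U\rangle\langle\Phi_U|$ and $f(W)=\langle\Phi|\rho^{-1/2}|\Phi_W\rangle$. Then $|f|^2$ is a probability density with respect to the Haar measure.

Let $W$ have this density, and let $\omega$ be side information, with $U,W,\omega$ independent. For all POVMs $\{M_a^\omega\}$ and bounded real functions $g_a$,
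$$\Big(\mathbb E\sum_ag_a(U,\omega)\langle\Phi_U|M_a^\omega|\Phi_U\rangle\Big)^2\le\mathbb E\sum_ag_a(U,\omega)\,g_a(UW,\omega).$$

*Proof.* Work on the support of $\rho$. We have $\int|f|^2=\langle\Phi|\rho^{-1/2}\rho\rho^{-1/2}|\Phi\rangle=1$. Fix $\omega$ and put $\rho_a=\mathbb E_U\,g_a(U,\omega)|\Phi_U\rangle\langle\Phi_U|$. Cauchy–Schwarz gives
$$\Big(\sum_a\operatorname{tr}M_a\rho_a\Big)^2\le\sum_a\|\rho^{1/4}M_a\rho^{1/4}\|_2^2\cdot\sum_a\|\rho^{-1/4}\rho_a\rho^{-1/4}\|_2^2.$$
The first factor is at most $\sum_a\operatorname{tr}\rho M_a=1$. Since $\rho$ commutes with $\pi$, the second equals
$$\mathbb E_{U,U'}\sum_ag_a(U,\omega)g_a(U',\omega)\,|f(U^{-1}U')|^2$$
for independent Haar $U,U'$. Average over $\omega$ and apply Jensen's inequality. ∎

The next lemma is a variant of the neighboring-diagram bounds used in unitary estimation [18].

**Lemma 8 (Trace moments).** Let $f$ be a polynomial of degree at most $n$ in the entries of $W\in\mathrm U(N)$ and their conjugates. For every integer $j\ge1$,
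$$\int|\tau(W)|^{2j}|f|^2\,dW\le\Big(\frac{4(n+j)}{N^2}\Big)^j\int|f|^2\,dW.$$

*Proof.* It suffices to show $\|\operatorname{tr}(W)f\|_2^2\le4(n+1)\|f\|_2^2$ and iterate. By the Peter–Weyl theorem and Pieri's rule, $f$ is an orthogonal sum of functions $f_\lambda=\sqrt{d_\lambda}\operatorname{tr}(B_\lambda\pi_\lambda(W))$. Here $\lambda\in\mathbb Z^N$ is nonincreasing, $\sum_i|\lambda_i|\le n$, and $\|f_\lambda\|_2=\|B_\lambda\|_2$.

The representation $\pi_\lambda(W)\otimes W$ contains each nonincreasing $\lambda'=\lambda+e_i$ once. Let $\Pi$ project onto that summand. By Schur's lemma, its partial trace is $(d_{\lambda'}/d_\lambda)I$. So the $\lambda'$ component of $\operatorname{tr}(W)f_\lambda$ has squared norm
$$\frac{d_\lambda}{d_{\lambda'}}\|\Pi(B_\lambda\otimes I)\Pi\|_2^2\le\frac{d_\lambda}{d_{\lambda'}}\operatorname{tr}\big[\Pi(B_\lambda^\dagger B_\lambda\otimes I)\big]=\|f_\lambda\|_2^2.$$

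A weight with $a$ distinct entries has $a$ successors and $a$ predecessors, and it satisfies $\sum_i|\lambda_i|\ge(a^2-1)/4$. Thus each $\lambda$ contributes to at most $\sqrt{4n+1}$ components, and each component receives at most $\sqrt{4n+5}$ contributions. The product of these numbers is at most $4(n+1)$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 9 (Errors multiply).** Fix $W_1,W_2\in\mathrm U(N)$, and let $X_\ell=U^{-\ell}W_2(UW_1)^\ell$ with $U$ Haar random. Then
$$\mathbb E|\tau(X_\ell)|^2\le2|\tau(W_2)|^2|\tau(W_1)|^{2\ell}+O(\ell^2/N^2+\ell^8/N^4).$$

*Proof.* By Fact 1, the normalized trace of a product of unitaries containing at most $2\ell$ factors $U^{\pm1}$ has variance $O(\ell^2/N^2)$. It remains to estimate the mean.

For $\ell\ge1$, let $Q=W_1U^{-\ell}W_2(UW_1)^{\ell-1}U$, so that $\tau(Q)=\tau(X_\ell)$. Let $E_{ab}$ be the matrix units. Differentiate $\operatorname{tr}(E_{ba}Q)$ along $U\mapsto Ue^{zE_{ab}}$, take expectations, and sum over $a,b$. Haar invariance gives the Schwinger–Dyson identity
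$$\mathbb E\sum_{Q=Q_1UQ_2}\tau(Q_1U)\tau(Q_2)=\mathbb E\sum_{Q=Q_1U^{-1}Q_2}\tau(Q_1)\tau(U^{-1}Q_2).$$
The last $U$ contributes $\tau(X_\ell)$ on the left. The first $U^{-1}$ contributes $\tau(W_1)\tau(X_{\ell-1})$ on the right. In every other term, both factors have nonzero net degree in $U$, and hence mean zero. Such a term has expectation $O(\ell^2/N^2)$ by the variance bound. Therefore
$$\mathbb E\,\tau(X_\ell)=\tau(W_1)\,\mathbb E\,\tau(X_{\ell-1})+O(\ell^3/N^2),$$
and iteration gives $\mathbb E\,\tau(X_\ell)=\tau(W_2)\tau(W_1)^\ell+O(\ell^4/N^2)$. ∎

### B.2 Proof of the one-round bound

**Step 1: The sampling task.** Let $N=\lfloor d/5\rfloor$ and $\ell\le10\log d$. Let $U_0,U_1,U_2\in\mathrm U(N)$ be independent Haar unitaries. The sequential protocol prepares
$$x=U_2U_1^\ell U_0|0\rangle$$
and measures it in the standard basis. Give outcome $a$ the score $g_a=N|x_a|^2-1$.

Under the true outcome distribution, $N|x_a|^2$ has mean $2N/(N+1)$ and second moment at most $6$. By Cauchy–Schwarz, moving probability mass $1/10$ lowers this mean by at most $\sqrt{6/10}$. So for large $N$, any simulation has expected score at least $0.21$.

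Now fix $W_1,W_2$, and let $x'$ and $g'$ result from replacing $U_j$ by $U_jW_j$ for $j=1,2$. Averaging over $U_2$ gives
$$\mathbb E_{U_2}\,g_ag'_a=\frac{N|\langle x,x'\rangle|^2-1}{N+1}.$$
Let $X_\ell$ be as in Lemma 9 with $U=U_1$. Averaging over $U_0$ gives
$$\mathbb E_{U_0}|\langle x,x'\rangle|^2=\frac{|\operatorname{tr}X_\ell|^2+N}{N(N+1)}.$$
By Lemma 9, uniformly in $W_1,W_2$,
$$\mathbb E\sum_ag_ag'_a\le N\,\mathbb E|\tau(X_\ell)|^2\le2N|\tau(W_2)|^2|\tau(W_1)|^{2\ell}+o(1).\tag{6}$$

**Step 2: The range $t\le10\log d$.** Take $\ell=t-2$ and the oracle $U_0\oplus U_1\oplus U_2\oplus I$. Then $x$ can be prepared with $t$ sequential queries.

Consider a parallel simulation with $m$ queries and purified probe $\Phi$. Its state is obtained from
$$\Phi_{U_1,U_2}=(I\oplus U_1\oplus U_2\oplus I)^{\otimes m}\Phi$$
by a unitary depending only on $U_0$, which we absorb into the measurement. Apply Lemma 7 to the group $\mathrm U(N)^2$ with $\omega=U_0$. The function $f(W_1,W_2)$ has degree at most $m$.

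Put $s=t-1$. Combining (6), Hölder's inequality, and Lemma 8 in each variable,
$$\frac1{25}\le2N\Big(\frac{4(m+s)}{N^2}\Big)^s+o(1).$$
Hence $m=\Omega(N^{2-1/s})$.

**Step 3: The range $t>10\log d$.** We slow the oracle down with a fractional reflection, as in the lower bound of [3]. Put
$$\ell=\lceil\log d\rceil,\qquad b=\lfloor(t-2)/\ell\rfloor-1\ge\frac t{2\ell},\qquad\theta=\frac\pi{2b}.$$
For independent Haar unitaries $U_0,Q,U_2,V$, use the oracle
$$U_0\oplus Q\oplus U_2\oplus e^{i\theta R_V}\oplus I,\qquad R_V=\begin{pmatrix}0&V^\dagger\\V&0\end{pmatrix}.$$
Since $(e^{i\theta R_V})^b=iR_V$, one application of $U_1=QV$ costs $b+1$ queries. So $x$ can be prepared with at most $t$ queries.

Let $n=\lfloor N^2/100\rfloor$, and suppose that a parallel simulation has $m\theta\le n/(2e)$. Absorb the other blocks of the oracle into its measurement. Its state is then $\exp\big(i\theta\sum_{j=1}^mR_V^{(j)}\big)\Phi$, where $R_V$ is extended by zero. Truncating the exponential series at degree $n$ changes this vector by at most $2^{-n}$. Call the truncated vector $\widetilde\Phi_V$.

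The unitaries $Q$ and $U_1$ are independent and Haar distributed. Purify $Q$ by passing to the vector
$$\Phi'_{U_1}:\ Q\mapsto\widetilde\Phi_{Q^{-1}U_1}$$
in a vector-valued $L^2$ space over $\mathrm U(N)$, on which the measurement acts pointwise in $Q$. These vectors form an orbit under left translation, span a finite-dimensional space, and have degree at most $n$ in $U_1$ and $\overline{U_1}$. Truncation and normalization change the expected score by $O(N2^{-n})$.

Apply Lemma 7 to $\mathrm U(N)$ with $\omega=(U_0,U_2)$. Then (6) with $W_2=I$, together with Lemma 8, gives
$$\frac1{25}\le2N\Big(\frac{4(n+\ell)}{N^2}\Big)^\ell+o(1)\le2N\cdot20^{-\ell}+o(1)=o(1).$$
This is a contradiction. Hence $m>n/(2e\theta)=\Omega(td^2/\log d)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Preliminaries for the multi-round bound

The key estimate is a quantitative form of no-cloning for a randomly chosen set of registers. We use the notation of Lemma 3, with $w$ in place of $n$.

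**Lemma 10 (Random subsets of queries).** Let $z_1,\dots,z_w\in\{0,\pm1\}$ be independent, with $\Pr(z_i=1)=\Pr(z_i=-1)=q/2$. Let $M(z)$ be Hermitian contractions on registers $1,\dots,w$ and an auxiliary space. Suppose that $M(z)$ acts trivially on register $i$ whenever $z_i\ne0$. Put $Y_i=\mathbb E[z_iM(z)]$. Then
$$\Big\|\frac1d\sum_i\Omega_{0i}Y_i\Big\|\le q+\frac{2\sqrt{qw}}d,\qquad\Big\|\frac1d\sum_i\mathrm{SWAP}_{0i}Y_i\Big\|\le\frac{\sqrt{qw}}d.$$

*Proof.* Each $Y_i$ acts trivially on register $i$ and has norm at most $q$. Bessel's inequality gives $\sum_iY_i^2\le qI$. The second bound follows by Cauchy–Schwarz.

For the first, let $\mathbf Y=\bigoplus_iY_i$, acting on $\mathcal I$ and the auxiliary space. The Hermitian operator $\sum_i\Omega_{0i}Y_i=L\mathbf YL^\dagger$ has the same nonzero eigenvalues as $L^\dagger L\mathbf Y=(d+J)\mathbf Y$. It therefore suffices to prove $\|J\mathbf Y\|\le2\sqrt{qw}$.

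For $i\ne j$, write $Y_j=Y_{ij}-\Delta_{ij}$, where
$$Y_{ij}=\mathbb E[z_jM\mid z_i\ne0],\qquad\Delta_{ij}=\mathbb E\big[(z_i^2/q-1)z_jM\big].$$
The operator $Y_{ij}$ acts trivially on registers $i$ and $j$, so it commutes with $(ij)$. Bessel's inequality under the conditional distribution gives $\sum_{j\ne i}Y_{ij}^2\le qI$. Hence
$$\sum_i\Big\|\sum_{j\ne i}(ij)Y_{ij}x_j\Big\|^2=\sum_i\Big\|\sum_{j\ne i}Y_{ij}(ij)x_j\Big\|^2\le qw\|x\|^2.$$

For fixed $j$, the partial average $\mathbb E_{z_j}[z_jM]$ has norm at most $q$. The functions $z_i^2/q-1$ are orthogonal and have second moment at most $1/q$. Bessel's inequality now gives $\sum_{i\ne j}\Delta_{ij}^2\le qI$. Hence
$$\sum_i\Big\|\sum_{j\ne i}(ij)\Delta_{ij}x_j\Big\|^2\le w\sum_{i\ne j}\|\Delta_{ij}x_j\|^2\le qw\|x\|^2.$$
The triangle inequality completes the proof. ∎

### C.2 Proof of the multi-round bound

Put $\ell=\lceil10^6\log d\rceil$ and $p=8\ell/t$. Let $c_0>0$ be a small absolute constant. If $C$ is large enough, then $kp\le c_0$. Suppose that a $k$-round simulation exists with $m=\sum_iw_i$ queries and
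$$n:=pm\le\frac{c_0d^2}{k\ell}.\tag{7}$$
We will derive a contradiction for large $d$. This shows $m>c_0td^2/(8k\ell^2)$, as required.

**Step 1: The channel and the task.** Let $\sigma_1,\dots,\sigma_{d^2}$ be Hermitian matrices with $\tau(\sigma_a\sigma_{a'})=\delta_{aa'}$. They satisfy
$$\sum_a\sigma_a\otimes\sigma_a=d\,\mathrm{SWAP},\qquad\sum_a\sigma_a^T\otimes\sigma_a=d\,\Omega.\tag{8}$$
Let $H=\frac1{10d}\sum_ag_a\sigma_a$, where the $g_a$ are independent standard Gaussians.

Weight this distribution by a cutoff $\kappa(H)\in[0,1]$ that equals $1$ for $\|H\|\le0.3$ and vanishes for $\|H\|\ge0.5$. We may take its derivatives of order at most $\ell$ to be bounded by $d^{O(\ell)}$. For example, convolve the indicator of $\|H\|\le0.4$ with the uniform distribution on a cube of side $d^{-3}/\ell$ in the coordinates $g_a$, repeating $\ell+1$ times. By Fact 2, $\kappa=1$ except with probability $e^{-\Omega(d)}$.

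Take a large finite set of names. Given $H$, assign to each name a string $u\in\{\pm1\}^\ell$ of independent labels, with $\Pr(u_j=\pm1)=(1\pm\tau(H))/2$. A *puzzle* consists of a uniformly random name, together with $\ell$ qudits in the states proportional to $I+u_jH$. Note that the average of $u_j$ times the state of qudit $j$ is $H/d$.

The matrix $H$ and the table of labels specify the following channel.

- With probability $p$, it measures the input with the POVM $(I\pm H)/2$ and returns only the outcome. Otherwise it returns the input unchanged. A flag records which case occurred.
- Independently, with probability $p/\ell$, it also emits a puzzle.

The task is to output a name and a string $\hat u\in\{\pm1\}^\ell$ with $\sum_ju_j\hat u_j\ge\ell/200$.

A sequential protocol spends half of its queries waiting for a puzzle, and gets one with probability at least $0.98$. It then resubmits each qudit until that qudit is measured. The expected number of measurement events in the remaining queries is at least $4\ell$, so it finishes with probability $1-o(1)$. Given $H$, the products $u_j\hat u_j$ are independent with mean $\tau(H^2)$, which tends to $1/100$. Averaged over the channel, this protocol succeeds with probability at least $0.97$. The simulation therefore succeeds with probability at least $0.87$.

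Puzzles do not depend on query inputs, so we may give the simulation $n_0=\lceil10n/\ell\rceil$ of them in advance. By Markov's inequality, these suffice with probability at least $0.9$. Make the set of names so large that repetitions are negligible. If the simulation outputs an unseen name, treat that name as one extra puzzle. By a union bound and (7), some fixed one of these $n_0+1$ puzzles is solved with probability at least
$$\frac{0.75}{n_0+1}\ge d^{-2}.\tag{9}$$
From now on, $u$ denotes the labels of this puzzle.

**Step 2: Bounding correlations.** We claim that for every nonempty $S\subseteq\{1,\dots,\ell\}$, with $b=|S|$,
$$\Big|\mathbb E\prod_{j\in S}u_j\hat u_j\Big|\le10^{-3b}+e^{-\Omega(d)}.\tag{10}$$

Regard the $b$ qudits indexed by $S$ as the input of the simulation. Every other puzzle qudit can be produced by measuring half of a maximally entangled state with $(I\pm H^T)/2$. We do this in an extra round $0$, which has measurement probability $1$ and width $w_0\le10n+2\ell$.

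Let $F(H)$ be the observable on the input whose expectation is that of $\prod_{j\in S}\hat u_j$. It is a polynomial in $H$. Up to an error $e^{-\Omega(d)}$, the expectation in (10) equals the Gaussian expectation
$$\mathbb E\big[\kappa(H)\,\tau(H^{\otimes b}F(H))\big].$$

Apply Gaussian integration by parts to the $b$ factors of $H^{\otimes b}$. Terms in which a derivative falls on $\kappa$ contribute at most $d^{O(\ell)}e^{-\Omega(d)}=e^{-\Omega(d)}$. This is because each derivative of $F$ in a direction $\sigma_a$ costs a factor of at most $(n+w_0)\sqrt d$ when $\|H\|\le1/2$.

The remaining terms are indexed by partial matchings of $S$. By (8), a matched pair contributes $\mathrm{SWAP}/(100d)$ on its two qudits. An unmatched index $j$ contributes $\mathsf D_j/100$, where
$$\mathsf D_j=d^{-2}\sum_a\sigma_a^{(j)}\,\partial_{\sigma_a}$$
and the derivative acts on $F$. We bound these terms for each fixed $H$ with $\|H\|\le1/2$.

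To separate the derivatives, relabel $S$ as $\{1,\dots,b\}$ and replace $H$ by $H+Z_1+\dots+Z_b$. A round with this parameter can be run in stages.

- In stage $j\le b$, each query that has not yet been measured is measured with $(I\pm2bZ_j)/2$ with probability
$$q_j=\frac{p/(2b)}{1-(j-1)p/(2b)}\le\frac pb.$$
- A final stage measures with $(I\pm2H)/2$, at a rate that makes its unconditional probability $p/2$.
- The record of which stage measured each query is then discarded.

Stage $j$ has unconditional probability $p/(2b)$, so by linearity this is the correct round. At $Z_1=\dots=Z_b=0$, every stage is a channel.

We implement $\mathsf D_j$ by differentiating in $Z_j$. To supply the input $\sigma_a/d$, start qudit $j$ maximally entangled with a reference $R_j$, and later contract $R_j$ with $\sigma_a^T$. By the product rule, $\mathsf D_j$ is a sum over rounds. In each term, stage $j$ of one round is replaced by a Hermiticity-preserving map that also consumes $R_j$.

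Let $z_i$ be the outcome of query $i$ in that stage, with $z_i=0$ if the query is not measured. In the Heisenberg picture, the stage maps an observable $M(z)$ on its outputs to
$$\mathbb E_z\Big[M(z)\prod_i\big(I+2b\,z_iZ_j^{(i)}\big)\Big],$$
where $z$ is distributed as in Lemma 10 with $q=q_j$. By (8), the replacement map sends $M$ to $\frac{2b}d\sum_i\Omega_{R_j,i}Y_i$. In round $0$, $\mathrm{SWAP}$ appears in place of $\Omega$. Lemma 10 bounds the diamond norms of these maps by
$$2p+\frac{4\sqrt{bpw}}d\quad\text{in a round of width }w,\qquad\frac{2\sqrt{bw_0}}d\quad\text{in round }0.$$
The sum of these bounds over all rounds is at most
$$\delta=2kp+\frac{4\sqrt{\ell kn}+2\sqrt{\ell w_0}}d.$$

Different indices $j$ modify different stages, and the diamond norm is submultiplicative. So a partial matching with $i$ pairs contributes at most $d^{-i}\delta^{b-2i}$. There are at most $\binom b{2i}\ell^i$ such matchings, and the total is at most $(\delta+\sqrt{\ell/d})^b$. By (7), this is at most $10^{-3b}$ when $c_0$ is small and $d$ is large. This proves (10).

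**Step 3: The tail bound.** Put $\eta=10^{-3}$. Expanding the product and applying (10),
$$\mathbb E\prod_{j=1}^\ell(1+\eta u_j\hat u_j)\le(1+\eta^2)^\ell+o(1)\le2e^{\eta^2\ell}.$$
We have $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. So whenever the puzzle is solved, the product is at least $e^{\eta\ell/200-\eta^2\ell}$. By Markov's inequality, the puzzle is solved with probability at most
$$2e^{-3\cdot10^{-6}\ell}\le2d^{-3}.$$
This contradicts (9). ∎
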